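# Extensive-Form Game Abstraction with Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large extensive-form games are usually solved through a smaller abstraction. Kroer and Sandholm bounded the loss from playing an $\epsilon$-Nash equilibrium of an acyclic abstraction in the original game. Their bound, like earlier ones for imperfect recall, can charge the same error at each of a player's $D$ decisions. We prove a bound that needs no acyclicity, charges the payoff error at each leaf once, and adds probability errors in squares. When merged information sets have matching subtrees, with payoffs within $\delta$ and chance probabilities proportional up to a factor $e^\gamma$, it reduces the abstraction error from $O(D\delta+D\gamma)$ to $\delta+\gamma\sqrt D/4$. Both rates are optimal. We also determine the exact worst-case error for every constraint on one-step transition probabilities. For games with public actions, we drop the assumption of matching subtrees and bound the error of every card abstraction by twice an earth mover's clustering cost that involves no strategies. Finally, we give a tight bound for strategies with bounded counterfactual regret. The results hold for any number of players and general-sum payoffs.

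**Keywords:** Extensive-form game · abstraction · imperfect recall · Nash equilibrium · earth mover's distance.

## 1 Introduction

The standard way to handle a very large imperfect-information game is to merge similar situations, approximately solve the smaller game, and play the resulting strategies in the original. Practical abstractions often have imperfect recall, and are evaluated experimentally [5, 15]. Theory should tell us how much such an abstraction can lose.

Three papers give the closest results. Lanctot et al. [14] bound the regret of counterfactual regret minimization in *skew well-formed* abstractions, with an error linear in the number of information sets. Kroer and Sandholm [12] allow chance error, and reduce the dependence to the number $D$ of decisions that a player makes in one play. Kroer and Sandholm [13, Theorem 1] cover $\epsilon$-Nash equilibria of general acyclic abstractions. That theorem is the one we improve. A payoff term independent of $D$ was known for perfect-recall abstractions [11]. Other work treats cooperative control [9], truncated histories in discounted games [19], and the ratio between values with and without recall [2].

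The analyses in [12, 13, 14] compare the entire subtrees below merged information sets. An error at a leaf is therefore counted at every information set above it. Their strategy-independent guarantees also require corresponding leaves to have matching sequences of abstract information sets and actions, which practical abstractions violate [13].

In this paper we compare information sets only as far as the player's next decision. This gives a bound for all abstractions, including cyclic ones (Theorem 1), and the exact worst case for abstractions that merge information sets (Theorem 2). For the abstractions of [12, 14] with payoffs on a common scale, it saves a factor $D$ on payoff error and a factor $\sqrt D$ on relative chance error (Corollary 1). We show that the expression in [13] really can be that much larger. We then give what is, to our knowledge, the first strategy-independent guarantee for arbitrary imperfect-recall card abstractions in terms of their earth mover's clustering cost (Theorem 3).

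Finally, we show that small counterfactual regret is a weaker guarantee than Nash equilibrium. It amplifies payoff error by $\Theta(\min\{D,\log N\})$ in the worst case, where $N$ is the number of information sets (Theorem 4).

## 2 Extensive-form games (EFGs)

The original game $\Gamma$ is a finite EFG with perfect recall. Payoffs are normalized to $[0,1]$ and strategies are behavioral. Each player is given a dummy move at the top of the tree, which is never merged with anything.

We fix a Player $i$ and the strategies of the others, and usually omit the subscript $i$. The dummy information set of Player $i$ is $r$. We let $N$ be the number of Player $i$'s information sets, including $r$, and $D$ the largest number on a path, excluding $r$.

For a leaf or an information set $x$ of Player $i$, let $m(x)$ be the probability of reaching $x$ when Player $i$ plays to reach it. We call $x$ *live* if $m(x)>0$. The *successors* of an information set $I$ and action $a$ are the leaves and information sets of Player $i$ that can be reached before Player $i$ acts again. By perfect recall, Player $i$ faces a Markov decision process (MDP) on a finite tree, in which a live pair $(I,a)$ leads to its successor $x$ with probability
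$$p(x\mid I,a)=m(x)/m(I).$$

For a strategy $\rho$ of Player $i$, $\pi^\rho(I)$ is the probability of reaching $I$, and $\pi^\rho(I,a)$ that of reaching $I$ and playing $a$. The expected payoff from $I$ is $V^\rho(I)$, and $V^\rho=V^\rho(r)$. We write $\pi_0(z)$ for the product of the chance probabilities above a leaf $z$, and $\sigma^*$ for a best response. The *gap* of a profile $\sigma$ is
$$\operatorname{gap}_i(\sigma)=V^{\sigma^*}-V^{\sigma}.$$
An *$\epsilon$-Nash equilibrium* is a profile in which every player's gap is at most $\epsilon$.

## 3 Game abstractions

We use the model of [13] with fewer requirements. The abstract game $\Gamma'$ is any finite EFG with the same players and payoffs in $[0,1]$. Its information sets may precede one another cyclically, and a path may visit one of them repeatedly.

We split the abstract information sets into *cells* that give each player perfect recall. Such a split always exists. The abstract information set containing the cell $c$ is $[c]$. A map $f$ sends each original information set to a cell of the same player, with $f(r)=r'$. At each $I$, a map $g$ sends the actions of $I$ onto those of $f(I)$. We need no leaf maps, and $f$ need not respect the tree structure.

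**Definition 1 (Lifting [13, 18]).** *A profile $\sigma$ is a lift of the abstract profile $\sigma'$ if $\sum_{a:g(a)=b}\sigma(I,a)=\sigma'([f(I)],b)$ for all $I$ and $b$.*

The other players follow $\sigma'$ in $\Gamma'$ and its lift $\sigma$ in $\Gamma$. The cells then form a tree MDP with transition probabilities $p'$. At cells that are not live, we fix arbitrary distributions over successors. The value of an abstract strategy $\tau$ at $c$ is $W^\tau(c)$, and $W^\tau=W^\tau(r')$.

In an *information abstraction*, $\Gamma'$ is $\Gamma$ with some information sets merged. The cells are the original information sets, $f$ and $g$ are identities, and we identify $\sigma'$ with its lift.

## 4 Measuring differences one decision at a time

All distributions below have finite support. The earth mover's distance $\operatorname{EMD}(\mu,\nu)$ is the least expected distance under a coupling of $\mu$ and $\nu$.

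**Definition 2.** *On a pseudometric space, $\mu$ is $(e,k)$-close to $\nu$ if some distribution $\tilde\mu$ satisfies*
$$\operatorname{EMD}(\mu,\tilde\mu)\le e,\qquad 1-\Big(\sum_x\sqrt{\tilde\mu(x)\nu(x)}\Big)^2\le k .$$

Thus $e$ pays for moving outcomes and $k$ for reweighting them. The second quantity is a form of squared Hellinger distance, and is quadratic in small relative errors. Closeness is preserved by 1-Lipschitz maps: they do not increase EMD and, by Cauchy–Schwarz, do not decrease the sum of square roots.

Given errors $e(I,a)$ and $k(I,a)$ on a tree MDP, define
$$\operatorname{Err}(\rho)=\Psi\Big(\sum_{I,a}\pi^\rho(I,a)e(I,a),\ \sum_{I,a}\pi^\rho(I,a)k(I,a)\Big),$$
where
$$\Psi(E,K)=\min\big\{1,\ (1+2\sqrt K)(E+\sqrt K+K)\big\}\le E+3\sqrt K. \tag{1}$$

Our tool for accumulating errors is a version of the simulation lemma [10]. Its ideas are known: squared Hellinger distances add along a process [4, 7], and the variances of a bounded value process telescope [1]. The appendix proves the form we need, along with all other results.

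**Lemma 1.** *In a tree MDP, let $v$ map decision points to $[0,1]$ and leaves to their payoffs. Suppose that whenever $\pi^\rho(I,a)>0$, the distribution of $v$ at the successor of $(I,a)$ is $(e(I,a),k(I,a))$-close to a distribution on $[0,1]$ with mean $q(I,a)$.*

1. *If $\sum_a\rho(I,a)q(I,a)\le v(I)$ at every reached $I$, then $V^\rho\le v(r)+\operatorname{Err}(\rho)$.*
2. *If $\sum_a\rho(I,a)q(I,a)\ge v(I)$ at every reached $I$, then $V^\rho\ge v(r)-\operatorname{Err}(\rho)$.*

To compare the two games, we give each successor a *label*. A leaf is labeled by its payoff, a cell $c$ by $[c]$, and an original information set $I$ by $[f(I)]$. The distance between two payoffs is their absolute difference. All other distinct labels are at distance 1. Let $\mu(I,a)$ and $\mu'(c,b)$ be the distributions of the successor's label in $\Gamma$ and $\Gamma'$.

For each abstract information set $s$ and action $b$, choose a finite nonempty set $\mathcal R(s,b)$ of *reference distributions* on labels. We use any three families of errors with the following properties at live $I$ and $c$.

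1. $\mu(I,a)$ is $(e_1(I,a),k_1(I,a))$-close to every member of $\mathcal R([f(I)],g(a))$.
2. $\mu'(c,b)$ is $(e_2(c,b),k_2(c,b))$-close to some member of $\mathcal R([c],b)$.
3. $\mu(I,a)$ is $(e_3(I,a),k_3(I,a))$-close to $\mu'(f(I),g(a))$, when cells replace abstract information sets as labels.

The corresponding totals are $\operatorname{Err}_1,\operatorname{Err}_2,\operatorname{Err}_3$. A single reference acts as a cluster center. Taking the distributions of all live cells in $s$ as references makes $\operatorname{Err}_2$ zero. In an information abstraction, $\operatorname{Err}_3$ can be taken to be zero.

The references determine the abstract deviation that we will use. Let $L$ be a $[0,1]$-valued function on labels that is the identity on payoffs and satisfies
$$L(s)=\max_b\ \min_{\nu\in\mathcal R(s,b)}\mathbb E_\nu L \qquad\text{for all } s. \tag{2}$$
The right side defines a continuous map of a cube to itself, so $L$ exists by Brouwer's theorem, whether or not there are cycles. Let $\tau_L$ be a pure abstract strategy that picks a maximizing action at every $s$. Pessimistic values of this kind come from bounded-parameter MDPs [6].

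## 5 A decomposition and bound for all abstractions

For a function $v$ on cells, let
$$\operatorname{Drift}(\rho,v)=\sum_{I,a}\pi^\rho(I,a)\Big[\sum_x p(x\mid I,a)\,v(f(x))-v(f(I))\Big],$$
where $v(f(x))$ means the payoff when $x$ is a leaf. Define $\operatorname{Drift}'(\tau,v)$ in the same way on the cells of $\Gamma'$.

**Theorem 1.** *Let $\sigma'$ be an $\epsilon$-Nash equilibrium of any abstract game, and let $\sigma$ be any lift. For every abstract strategy $\tau$ of Player $i$ and every $v$,*
$$\operatorname{gap}_i(\sigma)=(W^\tau-W^{\sigma'})+\operatorname{Drift}(\sigma^*,v)-\operatorname{Drift}'(\tau,v)-\operatorname{Drift}(\sigma,W^{\sigma'}(\cdot)). \tag{3}$$
*For every choice of references, taking $\tau=\tau_L$ and $v(c)=L([c])$ gives*
$$\operatorname{gap}_i(\sigma)\le\epsilon+\operatorname{Err}_1(\sigma^*)+\operatorname{Err}_2(\tau_L)+\operatorname{Err}_3(\sigma). \tag{4}$$

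Identity (3) is a telescoping sum, and its usefulness depends on the choice of $\tau$ and $v$. The decomposition of [13] corresponds to taking for $\tau$ their abstract copy of $\sigma^*$, and $v=W^\tau(\cdot)$. Then $\operatorname{Drift}'$ vanishes. The part of each remaining drift caused by replacing $p$ and the payoffs with their abstract counterparts is their mapping error Mdiff. The rest is the gain from one-step deviations at cells, which they bound by their partitioning error Pdiff.

Their $v$ varies within an abstract information set, and this variation carries the errors of all later decisions. Our $v$ is constant on each abstract information set, so only the current transition contributes.

For example, suppose that each comparison in Section 4 can be made by moving payoffs at most $\delta$ and then reweighting at cost $k$. Then $e(I,a)$ can be taken to be $\delta$ times the probability that the successor is a leaf. A play has exactly one leaf, so each error term in (4) is at most
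$$\delta+3\sqrt{(D+1)k}.$$

Like the bound in [13], (4) depends on the strategies. Their signed expression can also benefit from cancellation on a particular instance, and (3) leaves that choice available. We next turn to worst-case guarantees.

## 6 Improving prior results

We first determine the exact worst case for information abstractions. Let $\mathcal F$ be any set of pairs $(P,Q)$ of probability vectors, each pair on a common finite index set. Assume that $\mathcal F$ is closed under swapping and contains every pair $(P,P)$. It specifies which transition probabilities we are willing to merge.

An *$h$-fold composition* is a pair of distributions on index sequences of length $h$. It is obtained by assigning to each prefix a pair in $\mathcal F$, which gives the two conditional distributions of the next index. Let $T_h(\mathcal F)$ be the supremum of the total variation distance over such compositions. This viewpoint is borrowed from composition in differential privacy [8].

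For $0\le\delta<1$, call an information abstraction *$(\delta,\mathcal F)$-bounded* if the following holds for all live merged $I,J$ and every action $a$. There are $(P,Q)\in\mathcal F$ and labels $x_j,y_j$ at distance at most $\delta$, such that $x_j$ has distribution $\mu(I,a)$ for $j\sim P$ and $y_j$ has distribution $\mu(J,a)$ for $j\sim Q$.

**Theorem 2.** *Let $\sigma$ be an $\epsilon$-Nash equilibrium of an information abstraction that is $(\delta,\mathcal F)$-bounded for Player $i$ against $\sigma_{-i}$. Then in the original game*
$$\operatorname{gap}_i(\sigma)\le\epsilon+\delta+(1-\delta)\,T_D(\mathcal F).$$
*For $\epsilon=0$ and every $\delta$, $\mathcal F$ and $D\ge1$, the right side is the supremum of the gap over all such abstractions. It remains the supremum over perfect-recall abstractions of one-player games.*

Thus imperfect recall and cycles add nothing to the worst case. If $\mathcal F$ consists of the pairs at total variation distance at most $\eta$, the worst-case error is exactly $1-(1-\delta)(1-\eta)^D$. Lobel and Parr [16] obtain the same kind of geometric expression for evaluating a fixed policy in two MDPs.

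We can remove all dependence on strategies under the structural conditions of [12, 14].

**Definition 3.** *Assume that chance probabilities are positive. An information abstraction is $(\delta,\gamma)$-well-formed for Player $i$ if, for all merged $I,J$ of that player, there are $t>0$ and a bijection $\phi$ from the leaves below $I$ to those below $J$ such that for all $z$:*

- *(a) each other player has the same sequence of abstract information sets and actions on the paths to $z$ and $\phi(z)$;*
- *(b) Player $i$ has the same such sequence from $I$ to $z$ as from $J$ to $\phi(z)$;*
- *(c) $|u_i(z)-u_i(\phi(z))|\le\delta$;*
- *(d) $t\le\pi_0(z)/\pi_0(\phi(z))\le te^\gamma$.*

Conditions (a) and (b) hold in the chance-relaxed skew well-formed games of [12]. The case $\gamma=0$ covers the skew well-formed games of [14] with payoff scale factors equal to 1. The error terms of [12, 13] are $O(D\delta+D\gamma)$ on this class.

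**Corollary 1.** *Every $\epsilon$-Nash equilibrium $\sigma$ of a $(\delta,\gamma)$-well-formed abstraction satisfies*
$$\operatorname{gap}_i(\sigma)\le\epsilon+\delta+(1-\delta)\sqrt{1-\cosh(\gamma/4)^{-2D}}\ \le\ \epsilon+\delta+\frac{\gamma\sqrt D}{4}.$$
*For $\epsilon=0$, the supremum of the gap over this class is $\delta+(1-\delta)\,\Theta(\min\{1,\gamma\sqrt D\})$.*

### 6.1 Card abstractions without matching sequences

Practical abstractions satisfy neither (a) nor (b). We now drop both conditions for *games with public actions*, such as poker.

In such a game, Chance draws a deal at the start and play lasts $R$ rounds. At the beginning of each round, each player may learn more about the deal. All actions are public, and the public history determines who moves, which actions are legal, and when a round ends. Payoffs are arbitrary functions of the deal and the final public history.

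Let $\omega_t$ be everything that Player $i$ knows about the deal in round $t$. A *card abstraction* replaces $\omega_t$ by an arbitrary function of it, the *bucket* $B_t$, and does likewise for every player. An abstract information set consists of a public history and the current bucket.

Let $B_{R+1}$ consist of the other players' buckets in all rounds, together with Player $i$'s table of payoffs for the deal, indexed by final public histories. The distance $d_{R+1}$ between two such objects is 1 if the buckets differ. Otherwise it is the maximum difference between the tables.

For each bucket $b$ of round $t$, choose a *center* $\nu_b$, which is a distribution on the space where $B_{t+1}$ takes its values. Working backward, define
$$d_t(b,b')=\operatorname{EMD}_{d_{t+1}}(\nu_b,\nu_{b'}).$$
Let $\mu_{\omega_t}$ be the distribution of $B_{t+1}$ given $\omega_t$, and suppose it is $(e(\omega_t),k(\omega_t))$-close to $\nu_{B_t}$ under $d_{t+1}$. With expectations over the deal alone, put
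$$E_i=\sum_{t=1}^R\mathbb E\,e(\omega_t),\qquad K_i=\sum_{t=1}^R\mathbb E\,k(\omega_t).$$

**Theorem 3.** *Every $\epsilon$-Nash equilibrium $\sigma$ of every card abstraction satisfies $\operatorname{gap}_i(\sigma)\le\epsilon+2\Psi(E_i,K_i)$. In particular,*
$$\operatorname{gap}_i(\sigma)\le\epsilon+2\sum_{t=1}^R\mathbb E\Big[\operatorname{EMD}_{d_{t+1}}(\mu_{\omega_t},\nu_{B_t})\Big], \tag{5}$$
*and the factor 2 cannot be reduced. Moreover, some abstract profile satisfies $\operatorname{gap}_i\le2\Psi(E_i,K_i)$ for all players simultaneously.*

The right side of (5) can be computed before solving anything. The last assertion matters because imperfect-recall games need not have exact equilibria [20].

For $t<R$, the summands in (5) use the recursive distance by which the potential-aware algorithm of Ganzfried and Sandholm [5] clusters hands. Related recursions define bisimulation metrics [3] and nested distances [17]. Our last round differs from poker practice, since it records the opponents' buckets as well as the showdown result. That term can be large for existing abstractions, and we make no numerical claim about them.

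### 6.2 Bounded counterfactual regret

In an information abstraction, let $m(s)=\sum_{I\subseteq s}m(I)$. Let $V^\sigma(I,a)$ be the value of playing $a$ at $I$ and then following $\sigma$. For $m(s)>0$, the normalized counterfactual regret at $s$ is
$$\operatorname{reg}(s)=\max_a\sum_{I\subseteq s}\frac{m(I)}{m(s)}\big[V^\sigma(I,a)-V^\sigma(I)\big].$$

**Theorem 4.** *Every abstract profile $\sigma$ in a $(\delta,0)$-well-formed abstraction satisfies*
$$\operatorname{gap}_i(\sigma)\le\sum_I\pi^{\sigma^*}(I)\operatorname{reg}([I])+\delta\big(1+\min\{D,\,2\ln N\}\big).$$

The corresponding worst-case payoff term in [12] and [13, Theorem 2] is $2D\delta$.

### 6.3 Separations and necessity of the assumptions

The next result shows that Corollary 1 cannot be obtained by estimating the Pdiff terms more carefully. It also shows that Theorem 4 has the right order.

**Proposition 1.** *For every $D\ge4$ there are one-player games with $\log N=\Theta(D)$ and acyclic abstractions with the following properties.*

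1. *For any $\delta\in(0,1)$, the abstraction is $(\delta,0)$-well-formed, and the error expression of [13, Theorem 1] with unit scale factors is at least $(D-3)\delta/6$.*
2. *For any $\gamma\in(0,1]$, the abstraction is $(0,\gamma)$-well-formed, and that expression is $\Omega(D\gamma)$.*
3. *For any $\delta\le2/(D+1)$, the abstraction is $(\delta,0)$-well-formed, and some strategy with zero counterfactual regret everywhere has gap at least $(D-2)\delta/6$.*

Two assumptions in Corollary 1 are necessary for a payoff term independent of $D$. Consider a player who in each of $D$ rounds sees a fresh uniform secret from $M$ possibilities and must name it.

First, pay $\delta\le1/D$ per correct answer, and let the abstraction hide only the current secret. Conditions (a), (c) and (d) hold with $\gamma=0$, but (b) fails. The loss is $D\delta(1-1/M)$.

Second, pay $(1-\delta)^w$, where $w$ counts wrong answers, and hide all secrets. Now (a), (b) and (d) hold. Condition (c) holds after rescaling to cancel past mistakes, as [12, 13, 14] permit. The loss tends to $1-(1-\delta)^D$ as $M$ grows. Hence no bound of the form $O(\delta)$ extends to arbitrary scale factors.

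## Bibliography

[1] Azar, M.G., Munos, R., Kappen, H.J.: Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning 91 (2013)

[2] Berker, R.E., Tewolde, E., Anagnostides, I., Sandholm, T., Conitzer, V.: The value of recall in extensive-form games. arXiv:2412.19659

[3] Ferns, N., Panangaden, P., Precup, D.: Metrics for finite Markov decision processes. In: UAI (2004)

[4] Foster, D.J., Kakade, S.M., Qian, J., Rakhlin, A.: The statistical complexity of interactive decision making. arXiv:2112.13487

[5] Ganzfried, S., Sandholm, T.: Potential-aware imperfect-recall abstraction with earth mover's distance in imperfect-information games. In: AAAI (2014)

[6] Givan, R., Leach, S., Dean, T.: Bounded-parameter Markov decision processes. Artificial Intelligence 122 (2000)

[7] Jayram, T.S.: Hellinger strikes back: A note on the multi-party information complexity of AND. In: APPROX-RANDOM (2009)

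[8] Kairouz, P., Oh, S., Viswanath, P.: The composition theorem for differential privacy. In: ICML (2015)

[9] Kao, H., Subramanian, V.: Common information based approximate state representations in multi-agent reinforcement learning. arXiv:2110.12603

[10] Kearns, M., Singh, S.: Near-optimal reinforcement learning in polynomial time. Machine Learning 49 (2002)

[11] Kroer, C., Sandholm, T.: Extensive-form game abstraction with bounds. In: EC (2014)

[12] Kroer, C., Sandholm, T.: Imperfect-recall abstractions with bounds in games. In: EC (2016)

[13] Kroer, C., Sandholm, T.: A unified framework for extensive-form game abstraction with bounds. In: NeurIPS (2018)

[14] Lanctot, M., Gibson, R., Burch, N., Zinkevich, M., Bowling, M.: No-regret learning in extensive-form games with imperfect recall. In: ICML (2012)

[15] Li, B., Huang, L.: Effective, efficient, and general information abstraction for imperfect-information extensive-form games. arXiv:2605.10900

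[16] Lobel, S., Parr, R.: An optimal tightness bound for the simulation lemma. arXiv:2406.16249

[17] Pflug, G.C., Pichler, A.: A distance for multistage stochastic optimization models. SIAM Journal on Optimization 22 (2012)

[18] Sandholm, T., Singh, S.: Lossy stochastic game abstraction with bounds. In: EC (2012)

[19] Sang, L., Maheshwari, C.: Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131

[20] Wichardt, P.C.: Existence of Nash equilibria in finite extensive form games with imperfect recall: A counterexample. Games and Economic Behavior 63 (2008)

## A Proof of Lemma 1

*Proof.* Part 2 follows from part 1 by replacing every value $x$ with $1-x$. For part 1, fix $0<\lambda\le1$ and let $\psi(x)=x+\lambda x(1-x)$. On $[0,1]$ this function is concave and satisfies
$$0\le\psi'\le1+\lambda,\qquad x\le\psi(x)\le x+\lambda/4,\qquad x\psi'(x)\le\psi(x)\le1.$$

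Let $\mu$ be $(e,k)$-close to $\nu$ through $\tilde\mu$, and let $q$ be the mean of $\nu$. Put
$$\beta=\sum_x\sqrt{\tilde\mu(x)\nu(x)},\qquad \xi=\sqrt{\tilde\mu}-\beta\sqrt\nu,\qquad S=\mathbb E_{\tilde\mu}(x-q)^2.$$
Then $\sum_x\xi(x)^2=1-\beta^2\le k$ and $\tilde\mu-\beta^2\nu=2\xi\sqrt{\tilde\mu}-\xi^2$. Since $\mathbb E_\nu(x-q)=0$, Cauchy–Schwarz gives
$$\mathbb E_{\tilde\mu}(x-q)=\sum_x(x-q)\big(2\xi(x)\sqrt{\tilde\mu(x)}-\xi(x)^2\big)\le2\sqrt{Sk}+qk.$$
Expanding $\psi$ around $q$ and maximizing over $S\ge0$, we get
$$\mathbb E_{\tilde\mu}\psi\le\psi(q)+2(1+\lambda)\sqrt{Sk}-\lambda S+k\le\psi(q)+C_\lambda k,\qquad C_\lambda=\frac{(1+\lambda)^2}{\lambda}+1.$$
Therefore $\mathbb E_\mu\psi\le\psi(q)+(1+\lambda)e+C_\lambda k$.

Apply this at every reached pair $(I,a)$. Concavity and monotonicity give $\sum_a\rho(I,a)\psi(q(I,a))\le\psi(v(I))$. Weighting by reach probabilities and telescoping yields
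$$V^\rho\le\mathbb E^\rho\psi(u_i)\le v(r)+\lambda/4+(1+\lambda)E+C_\lambda K,$$
where $E$ and $K$ are the two sums in $\operatorname{Err}(\rho)$.

If $0<K\le1/4$, the choice $\lambda=2\sqrt K$ makes the last three terms equal to $(1+2\sqrt K)(E+\sqrt K+K)$. If $K=0$, let $\lambda\to0$. The bound $V^\rho-v(r)\le1$ always holds, and covers $K>1/4$, where $\Psi=1$.

It remains to check the inequality in (1). Put $t=\sqrt K$. We may assume $E+3t<1$, and then
$$(1+2t)(E+t+t^2)=E+t(2E+1+3t+2t^2)\le E+t(3-3t+2t^2)\le E+3t.\qquad\square$$

## B Proof of Theorem 1

*Proof.* Both decision processes are finite trees, so the drifts telescope:
$$\operatorname{Drift}(\sigma^*,v)=V^{\sigma^*}-v(r'),\qquad \operatorname{Drift}'(\tau,v)=W^\tau-v(r'),\qquad \operatorname{Drift}(\sigma,W^{\sigma'}(\cdot))=V^\sigma-W^{\sigma'}.$$
This proves (3).

For (4), we have $W^{\tau_L}-W^{\sigma'}\le\epsilon$, because $\tau_L$ is a strategy of $\Gamma'$. Every $[0,1]$-valued function on labels that is the identity on payoffs is 1-Lipschitz, and so preserves closeness. We may therefore apply Lemma 1 to each drift.

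First, in $\Gamma$, use the values $L([f(I)])$ and let $q(I,a)$ be the minimum of $\mathbb E_\nu L$ over $\nu\in\mathcal R([f(I)],g(a))$. By (2), $q(I,a)\le L([f(I)])$. Since $\mu(I,a)$ is close to the minimizing reference,
$$V^{\sigma^*}-L(r')\le\operatorname{Err}_1(\sigma^*).$$

Second, in $\Gamma'$, use the values $L([c])$ and let $q(c,b)=\mathbb E_\nu L$ for a reference $\nu$ to which $\mu'(c,b)$ is close. For $b=\tau_L([c])$, (2) gives $q(c,b)\ge L([c])$. Hence
$$L(r')-W^{\tau_L}\le\operatorname{Err}_2(\tau_L).$$

Third, in $\Gamma$, use the values $W^{\sigma'}(f(I))$ and let $q(I,a)=\sum_xp'(x\mid f(I),g(a))W^{\sigma'}(x)$. Definition 1 gives $\sum_a\sigma(I,a)q(I,a)=W^{\sigma'}(f(I))$. Hence
$$W^{\sigma'}-V^\sigma\le\operatorname{Err}_3(\sigma).$$
Adding the four inequalities proves (4). $\square$

## C Proof of Theorem 2

*Proof.* **Upper bound.** Take $\mathcal R(s,a)=\{\mu(J,a):J\subseteq s\text{ live}\}$, with an arbitrary choice if $s$ has no live member. Backward induction in the original tree, using (2), gives $W^{\tau_L}(I)\ge L([I])$ at every live $I$.

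Call a pair of numbers $(X,Y)$ *$h$-good* if there are an $h$-fold composition $(\mathbf P,\mathbf Q)$ and numbers $X_w,Y_w\in[0,1]$ such that
$$X_w\le Y_w+\delta,\qquad X\le\sum_w\mathbf P(w)X_w,\qquad Y\ge\sum_w\mathbf Q(w)Y_w.$$
An $h$-good pair is also $(h+1)$-good, by padding with a deterministic step.

We claim that $(\max_\rho V^\rho(I),L([I]))$ is $h$-good whenever $I\ne r$ is live and at most $h$ decisions remain, counting $I$. We use induction on $h$. Let $a$ be optimal at $I$, and let $J\subseteq[I]$ be a live member minimizing $\mathbb E_{\mu(J,a)}L$. Take $(P,Q)$ and labels $x_j,y_j$ for $I,J,a$. Then
$$L([I])\ge\sum_jQ_jL(y_j).$$
For each $j$ we choose an $(h-1)$-good pair $(X^j,Y^j)$ with $Y^j=L(y_j)$.

- If $x_j,y_j$ are payoffs, take $X^j=x_j$. This pair is 0-good.
- Otherwise $x_j=y_j$ is an abstract information set, since $\delta<1$. If $P_j>0$, let $X^j$ be the largest optimal value among the live successors of $(I,a)$ with that label. The induction hypothesis applies to that successor. If $P_j=0$, take $X^j=0$.

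The optimal value at $I$ is at most $\sum_jP_jX^j$. Using $(P,Q)$ as the first step, followed after index $j$ by the composition for $(X^j,Y^j)$, proves the claim.

Now let $(X,Y)$ be $D$-good, and let $T$ be the total variation distance of its composition. The common part $\min\{\mathbf P,\mathbf Q\}$ has mass $1-T$, so
$$X-Y\le\delta(1-T)+T\le\delta+(1-\delta)T_D(\mathcal F).$$
Averaging over the successors of $r$ bounds $V^{\sigma^*}-W^{\tau_L}$ by the same quantity. Finally, $W^{\tau_L}\le V^\sigma+\epsilon$.

**Lower bound.** Fix a $D$-fold composition $(\mathbf P,\mathbf Q)$ at total variation distance $T$, with the pair $(P^w,Q^w)$ after the prefix $w$. In each of $D$ rounds, the player sees a fresh uniform secret from $M$ possibilities and names one of the possibilities. Chance then draws and announces an index. If the earlier indices form $w$, it uses $P^w$ after a correct answer and $Q^w$ after a wrong one.

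For a complete sequence $w$, let $Y_w=1-\delta$ if $\mathbf P(w)\ge\mathbf Q(w)$, and $Y_w=0$ otherwise. The payoff is $Y_w$, plus $\delta$ if the last answer was correct. The abstraction hides the secrets and retains all answers and indices. It has perfect recall and is $(\delta,\mathcal F)$-bounded.

Answering correctly throughout earns $\delta+\sum_w\mathbf P(w)Y_w$. Under any abstract strategy, the probability that some answer is correct is at most $D/M$. The probability of seeing $w$ with no correct answer is at most $\mathbf Q(w)$. So an abstract strategy earns at most $\sum_w\mathbf Q(w)Y_w+D/M$.

An optimal abstract strategy is a Nash equilibrium of the abstraction, and its gap is at least $\delta+(1-\delta)T-D/M$. Let $M\to\infty$ and take the supremum over compositions. $\square$

For the total variation example, each step retains at least a fraction $1-\eta$ of the common mass, so $T_D\le1-(1-\eta)^D$. Repeating the pair $(1,0),(1-\eta,\eta)$ attains this value.

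## D Proof of Corollary 1

*Proof.* Let $\mathcal F_\gamma$ consist of the pairs with equal supports on which the ratios $P_j/Q_j$ vary by a factor of at most $e^\gamma$.

Fix abstract strategies for the other players, live merged sets $I,J$, and an action $a$. Let Player $i$ play $a$ and then play uniformly. Let $P_z$ be the probability of the leaf $z$ starting from $I$, and $Q_z$ that of $\phi(z)$ starting from $J$. By (a) and (b), all action probabilities in these two expressions agree. The supports are thus equal, and on them
$$\frac{P_z}{Q_z}=\frac{m(J)}{m(I)}\cdot\frac{\pi_0(z)}{\pi_0(\phi(z))}. \tag{6}$$
By (d), $(P,Q)\in\mathcal F_\gamma$. Let $x_z$ and $y_z$ be the labels of the successors on the paths to $z$ and $\phi(z)$. By (b) and (c), they are at distance at most $\delta$. So the abstraction is $(\delta,\mathcal F_\gamma)$-bounded against all abstract strategies.

For a pair in $\mathcal F_\gamma$, the variable $Z=\sqrt{P/Q}$ lies in an interval $[A,B]$ with $B/A=e^{\gamma/2}$. From $\mathbb E_Q(B-Z)(Z-A)\ge0$ and $\mathbb E_QZ^2=1$ we obtain
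$$\sum_j\sqrt{P_jQ_j}=\mathbb E_QZ\ge\frac{1+AB}{A+B}\ge\frac{2\sqrt{AB}}{A+B}=\frac1{\cosh(\gamma/4)}.$$
Summing over one index at a time, every $D$-fold composition has $\beta=\sum_w\sqrt{\mathbf P(w)\mathbf Q(w)}\ge\cosh(\gamma/4)^{-D}$. By Cauchy–Schwarz, its total variation distance is at most $\sqrt{1-\beta^2}$. Theorem 2 gives the first inequality. The second follows from
$$1-\cosh(\gamma/4)^{-2D}\le D\tanh^2(\gamma/4)\le D\gamma^2/16.$$

For the lower bound, use the game of Appendix C with $P=(\theta,1-\theta)$ and $Q=(1-\theta,\theta)$ at every step, where $\theta=\frac12+\frac12\tanh(\gamma/4)$. Let $\phi$ preserve all subsequent answers, indices and secrets. Up to a constant, the ratio in (d) comes from the current index alone and lies in $[e^{-\gamma/2},e^{\gamma/2}]$. So the abstraction is $(\delta,\gamma)$-well-formed.

We may assume $D=2h+1$, ignoring one index if necessary. The advantage of the majority test between $P^D$ and $Q^D$ vanishes at $\theta=1/2$. Its derivative in $\theta$ is $2D\binom{2h}{h}(\theta(1-\theta))^h$. This is nonnegative, and is $\Omega(\sqrt D)$ for $\frac12\le\theta\le\frac12+\frac1{4\sqrt D}$. Hence the total variation distance is $\Omega(\min\{1,\gamma\sqrt D\})$. $\square$

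## E Proof of Theorem 3

*Proof.* Fix abstract strategies for the other players. Extend plays that end early by empty rounds. Let $S_t$ be the set of public histories at the start of round $t$, and $S_{R+1}$ the set of final ones. A *plan* $x_t$ chooses an action at each public history of round $t$ where Player $i$ moves. A sequence of plans *permits* a history if it agrees with all of Player $i$'s actions in that history.

**Values of plans.** Let $\alpha\in S_{R+1}$, and let $y$ consist of opponents' buckets and a payoff table. Define $U_{R+1}(\alpha,y)$ as the table's payoff at $\alpha$, multiplied by the probabilities of all the opponents' actions in $\alpha$ given those buckets. The expected payoff of plans $x_{\le R}$ on a deal with $B_{R+1}=y$ is
$$G_{R+1}(x_{\le R},y)=\sum_{\alpha\in S_{R+1}\text{ permitted}}U_{R+1}(\alpha,y).$$
The weights of the permitted histories sum to 1 and depend on $y$ only through its buckets. Thus $G_{R+1}$ lies in $[0,1]$ and is 1-Lipschitz in $y$ for $d_{R+1}$. Define
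$$G_t(x_{<t},b)=\max_{x_t}\ \mathbb E_{y\sim\nu_b}G_{t+1}(x_{\le t},y). \tag{7}$$
If $G_{t+1}$ is 1-Lipschitz for $d_{t+1}$, then each expectation in (7) is 1-Lipschitz in $b$ for $d_t$, and so is their maximum. By induction, every $G_t$ is $[0,1]$-valued and 1-Lipschitz.

**Maximizers need no memory.** For $t=R,\dots,1$, put $U_t(\alpha,b)=\mathbb E_{y\sim\nu_b}U_{t+1}(\alpha,y)$ at $\alpha\in S_{t+1}$. Extend $U_t(\cdot,b)$ backward through round $t$, taking the maximum over children where Player $i$ moves and the sum over children elsewhere. Call an action *greedy* for $b$ if it attains this maximum. We claim that
$$G_t(x_{<t},b)=\sum_{\alpha\in S_t\text{ permitted by }x_{<t}}U_t(\alpha,b),$$
and that every plan of greedy actions attains the maximum in (7).

To see this, substitute the formula for $G_{t+1}$ into (7) and group the histories by their prefix in $S_t$. Different groups involve disjoint parts of $x_t$, so they can be maximized separately. Within a group, the recursion for $U_t$ is backward induction. This proves the claim. Greediness depends only on the public history and the current bucket, so there are abstract strategies that use only greedy actions.

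**Applying Lemma 1.** Consider the tree MDP with decision points $(x_{<t},\omega_t)$, actions $x_t$, and final payoff $G_{R+1}(x_{\le R},B_{R+1})$. Every strategy of Player $i$ induces a strategy of this MDP with the same value, by drawing a round's actions in advance. Put
$$v(x_{<t},\omega_t)=G_t(x_{<t},B_t),\qquad v(r)=\mathbb E\,G_1(B_1).$$
The step from $r$ has no error. At any other decision point, the next value is the image of $\mu_{\omega_t}$ under the 1-Lipschitz map $G_{t+1}(x_{\le t},\cdot)$. Its distribution is therefore $(e(\omega_t),k(\omega_t))$-close to the image of $\nu_{B_t}$. By (7), the mean of that image is at most $v(x_{<t},\omega_t)$, with equality for greedy plans.

The distribution of $\omega_t$ does not depend on the plans, so every strategy has $\operatorname{Err}=\Psi(E_i,K_i)$. For every greedy abstract strategy $\tau$, Lemma 1 gives
$$V^{\sigma^*}\le v(r)+\Psi(E_i,K_i)\le V^\tau+2\Psi(E_i,K_i). \tag{8}$$
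At an abstract $\epsilon$-Nash equilibrium, $V^\tau\le V^\sigma+\epsilon$. This proves the first bound. Taking $k=0$ gives (5).

**Existence.** Each player's greedy abstract strategies form a nonempty product of faces of simplices. This correspondence has a closed graph, because $U_t$ is continuous in the other players' strategies. By Kakutani's theorem, there is a profile in which every player is greedy. Apply (8) with $\tau=\sigma_i$ for each $i$.

**The factor 2.** Take one round in which a single player earns $\delta$ for naming a uniform secret from $M$ possibilities. Use one bucket, whose center is the point mass at the constant payoff table $\delta/2$. The sum in (5) is $\delta/2$, and every abstract strategy is optimal in the abstraction and has gap $\delta(1-1/M)$. $\square$

## F Proof of Theorem 4

*Proof.* We consider only live information sets. When $\gamma=0$, the ratio in (6) is constant, and hence equals 1. The same calculation applies under any abstract continuation strategy. We get three facts about the members $I$ of an abstract information set $s$:

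- After action $a$, they have the same probability $P(s'\mid s,a)$ of moving to $s'$, and the same probability $P(\mathrm{end}\mid s,a)$ of moving to a leaf.
- Their mean payoffs conditional on moving to a leaf differ by at most $\delta$.
- Their values $V^\sigma(I)$ differ by at most $\delta$.

Let $v(s)$ be the $m$-weighted average of $V^\sigma$ over $s$. The members of $s'$ that succeed a member of $s$ by action $a$ carry the fraction
$$\theta(s,a,s')=\frac{m(s)P(s'\mid s,a)}{m(s')}\le1$$
of the weight of $s'$. When this fraction is positive, $v(s')$ exceeds their weighted average value by at most $\delta(1-\theta(s,a,s'))$.

The $m$-weighted average of $V^\sigma(\cdot,a)$ over $s$ is at most $v(s)+\operatorname{reg}(s)$. Comparing with this average term by term gives, for every $I\subseteq s$,
$$\mathbb E_{\mu(I,a)}v-v(s)\le\operatorname{reg}(s)+\delta P(\mathrm{end}\mid s,a)+\delta\sum_{s'}P(s'\mid s,a)\big(1-\theta(s,a,s')\big),$$
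where $v$ is the identity on payoffs.

Let $\kappa=(s_0,a_0,s_1,\dots,s_h)$ be the random abstract path of Player $i$ under $\sigma^*$, from $s_0=r$ to the last information set visited. Write $\theta_t=\theta(s_t,a_t,s_{t+1})$. Since $v(r)=V^\sigma$, telescoping gives
$$\operatorname{gap}_i(\sigma)\le\sum_I\pi^{\sigma^*}(I)\operatorname{reg}([I])+\delta+\delta\,\mathbb E\sum_{t<h}(1-\theta_t).$$
The last expectation is at most $D$.

For the other bound, let $w(\kappa)=\prod_{t<h}P(s_{t+1}\mid s_t,a_t)$. Since $m(r)=1$ and $m(s_h)\le N$,
$$\prod_{t<h}\theta_t=\frac{w(\kappa)}{m(s_h)}\ge\frac{w(\kappa)}N.$$
A given $\kappa$ has probability at most $w(\kappa)$. There are at most $N$ possible paths, because the last original information set determines $\kappa$. Hence $\mathbb E[1/w(\kappa)]\le N$. Using $1-\theta\le-\ln\theta$ and Jensen's inequality,
$$\mathbb E\sum_{t<h}(1-\theta_t)\le\ln N+\mathbb E\ln\frac1{w(\kappa)}\le2\ln N.\qquad\square$$

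## G Proof of Proposition 1

*Proof.* Let $n=D-1$. The game is played on a ladder with $n$ rungs. Chance draws type 0 with probability $1/3$, and each type $j\in\{1,\dots,n\}$ with probability $2/(3n)$. Type 0 starts on rung 1. Type $j\ge1$ first chooses among $n2^j$ equivalent actions and then starts on rung $j$. On each rung the player either stops, which ends the game, or climbs. Climbing from rung $n$ also ends the game.

The original game has perfect information, and $\log N=\Theta(n)$. The abstraction merges all nodes on the same rung. On rung $t$, type $j\in\{1,\dots,t\}$ has total $m$-weight $\frac23 2^j$, and type 0 has weight $\frac13$. So type $t$ has more than half of the weight.

**Part 1.** Pay $\delta$ if a type $j\ge1$ stops on rung $j$, or if type 0 climbs off the top. Pay 0 otherwise. The abstraction is $(\delta,0)$-well-formed and has no mapping error. With unit scale factors, the error expression of [13] is
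$$\sum_I\pi^{\sigma^*}(I)\Big(\big[W^{\tau_I}(I)-W^{\tau}(I)\big]-\big[W^{\tau_I}([I])-W^{\tau}([I])\big]\Big).$$
Here $\tau$ is the best abstract strategy that copies $\sigma^*$ from one member of each abstract information set. The strategy $\tau_I$ is $\tau$ changed at $[I]$ to copy $I$, and $W([I])$ is the conditional average over the members of $[I]$.

An abstract strategy that stops on rung $t$ with probability $x_t$ earns
$$\delta\Big[\frac13\prod_t(1-x_t)+\frac2{3n}\sum_tx_t\Big].$$
This multilinear function is uniquely maximized at $x=(1,\dots,1)$. That choice is available by copying type $t$ on rung $t$, so $\tau$ always stops.

Only the nodes of type 0 contribute to the sum, each with reach probability $1/3$. For $t<n$, the first bracket is zero and the second is $-\delta$ times the conditional probability of type $t$. For $2\le t<n$, this probability exceeds $1/2$ under $m$-weights, and equals 1 under the reach probabilities of $\tau$. The terms for $t=1$ and $t=n$ are nonnegative. Under either convention for conditioning, the sum is at least $(n-2)\delta/6$.

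**Part 2.** Take $\delta=(1-e^{-\gamma/2})/2$. Replace each payoff $x\in\{0,\delta\}$ in part 1 by a lottery that pays 1 with probability $\frac12+x$ and 0 otherwise. Ratios of corresponding lottery probabilities lie in $[e^{-\gamma/2},e^{\gamma/2}]$, so the abstraction is $(0,\gamma)$-well-formed. All values increase by $1/2$, so the expression is unchanged. It is at least $(n-2)\delta/6=\Omega(D\gamma)$.

**Part 3.** Pay $t\delta/2$ for stopping on rung $t$, plus $\delta$ if the type is $t$. Pay 0 for climbing off the top. The payoffs lie in $[0,1]$, and the abstraction is $(\delta,0)$-well-formed.

Let the player always stop. On a rung $t<n$, climbing once gains $\delta/2$ and forfeits the bonus $\delta$ on more than half of the weight. On rung $n$, climbing only loses. So all counterfactual regrets are zero. In the original game, type 0 gains $(n-1)\delta/2$ by climbing to rung $n$ and stopping there. The gap is therefore at least $(n-1)\delta/6$. $\square$
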